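\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\begin{document}

\title{Stable Periodic Systems with No Stable\\ Lossless Harmonic Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask whether the instability caused by truncating the harmonic model of a linear periodic system can be avoided by a better truncation. We consider all linear schemes that treat every state component alike, preserve constants, replace nonnegative functions by positive semidefinite matrices and replace the time derivative by a skew-Hermitian matrix. These lossless schemes include Galerkin projection in any scalar basis, Fourier collocation and central differences. We first construct one exponentially stable real system with two states for which every lossless scheme, of every order, produces an eigenvalue with real part greater than $1$. Two states are the minimum. With three states and one sufficiently fast harmonic, the spectral abscissa of all lossless models can be forced arbitrarily close to its trivial upper bound, the logarithmic norm, while the system decays at any prescribed rate. For complex systems with $n$ states, we determine the worst case of the unavoidable excess in abscissa. Finally, we show that the worst-case threshold for the artificial damping needed to restore stability is the logarithmic norm.
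\end{abstract}

\section{Introduction}
Harmonic modelling turns a linear time periodic (LTP) system $\dot x=A(t)x$ into a time invariant system whose state operator $\mathcal A-\mathcal N$ acts on sequences of Fourier coefficients \cite{Wereley,Blin}. Any computation with this operator needs a finite substitute, and the usual one is the section $\mathcal A_m-\mathcal N_m$ that keeps the harmonics $|k|\le m$. Riedinger and Daafouz \cite{RD} observed that these sections can remain unstable as $m$ grows although $\mathcal A-\mathcal N$ is Hurwitz. They traced this to eigenvalues attached to the edges of the section, gave a numerical example, and concluded that the truncated Lyapunov equation may have no positive definite solution.

The literature offers several ways around this difficulty. One can retain only the eigenvalues in a bounded region, where convergence is known \cite{ZHA,JZ}. One can extract the monodromy matrix from the exponential of the section, with error bounds when the Fourier coefficients decay fast enough \cite{BL}. One can also truncate the Lyapunov equation or inequality in its Toeplitz form \cite{RD,VRD}. In a general Hilbert space, the essential numerical range describes where suitably chosen projections can create spurious eigenvalues \cite{BMT}. None of these results says whether the instability belongs to the sharp Fourier cutoff or to finite dimension itself. A spline basis, a window or a subspace fitted to the system might remove it. For the example of \cite{RD} another choice does remove it: the mean value of $A(t)$, which is the section $m=0$, has trace $-3$ and determinant $1.96$.

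The purpose of this paper is to show that, in general, no such choice exists. We work with the class of \emph{lossless} schemes of Definition~\ref{def:scheme}. These are the linear schemes that treat all state components alike and keep the energy balance of the system. They may have any order, and they may be chosen with full knowledge of $A(t)$. Our results are the following.
\begin{enumerate}
\item There is an exponentially stable real two-state system all of whose lossless models have an eigenvalue with real part greater than $1$ (Theorems~\ref{th:planar} and \ref{th:stable}). Every stable scalar system has a Hurwitz lossless model.
\item With three real states and one sufficiently fast harmonic, all lossless models can have spectral abscissa as close as desired to the logarithmic norm of $A$, whatever the true decay rate (Corollary~\ref{cor:three}). No model exceeds that norm.
\item For complex systems with $n$ states, the abscissa of the best lossless model exceeds the true one by at most $1-1/n$ times the width of the strip given by the energy bounds. This constant is optimal (Corollary~\ref{cor:gap}).
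\item On the systems with logarithmic norm at most $\mu_0>0$, a damping larger than $\mu_0$ gives an asymptotically exact stability test. For any bound on the damping smaller than $\mu_0$, a single stable system defeats all schemes (Corollary~\ref{cor:threshold}).
\end{enumerate}
To our knowledge, instability of all these finite models for one fixed stable system has not been shown before. The statement is similar in spirit to the no-go theorem of Nielsen and Ninomiya for lattice derivatives \cite{NN}, but it assumes neither locality nor translation invariance.

A general scheme has no last harmonic, so the edge analysis of \cite{RD} is not available. Its matrix is non-normal and of unbounded size, so an approximate eigenvector does not locate an eigenvalue. We use instead the sign of $\im\tr e^{j\beta M}$, which can be controlled independently of the size of $M$. For two states this requires Stahl's theorem \cite{Stahl}, formerly the Bessis--Moussa--Villani conjecture. The systems themselves are built with classical devices: Millionshchikov's method of rotations \cite{Mil} and a rotating frame as in \cite{MY}.

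Section II collects the trace formulas that we need, and Section III defines the schemes and states the problem. The two-state example, which is the main contribution, is given in Section IV. Section V determines how large the spurious instability can be, and Section VI how much damping removes it. Section VII draws the consequences for Lyapunov and Riccati equations, and Section VIII concludes.

{\bf Notations:} The imaginary unit is $j$. The transpose and conjugate transpose of $M$ are $M'$ and $M^*$, and $\He M:=(M+M^*)/2$. The identity of size $n$ is $Id_n$, or $Id$, and $\otimes$ is the Kronecker product. We write $\|M\|$ for the operator norm and $\|M\|_p$ for the Schatten norm, that is, the $\ell^p$ norm of the singular values. The spectral abscissa $\alpha(M)$ is the largest real part of an eigenvalue. The space of bounded measurable $T$-periodic complex functions is $\mathbb B$, and $\omega:=2\pi/T$. For $A\in\mathbb B^{n\times n}$, we set $\|A\|_\infty:=\sup_t\|A(t)\|$ and we call
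$$\mu(A):=\sup_t\lambda_{\max}(\He A(t))$$
the logarithmic norm of $A$.

\section{Mathematical Preliminaries}
\subsection{The harmonic state operator}
Let $A\in\mathbb B^{n\times n}$ have Fourier coefficients $A_k$, and let $\Phi(t,0)$ be the transition matrix of $\dot x=A(t)x$. On $\ell^2(\mathbb Z,\mathbb C^n)$, define
$$(\mathcal AX)_k:=\sum_{l\in\mathbb Z}A_{k-l}X_l,\qquad(\mathcal NX)_k:=j\omega kX_k,$$
where $\mathcal N$ has its maximal domain. By Parseval's identity, $\|\mathcal A\|\le\|A\|_\infty$ and $\He\mathcal A\le\mu(A)Id$. The eigenvalues of $\mathcal A-\mathcal N$ are the numbers $\lambda$ for which $e^{\lambda T}$ is an eigenvalue of $\Phi(T,0)$ \cite{ZHA,RD}. Thus the system is exponentially stable exactly when $\alpha(\mathcal A-\mathcal N)<0$. As in \cite{RD}, $\mathcal T_m(f)$ is the Toeplitz matrix $(f_{k-l})_{|k|,|l|\le m}$ of a scalar function $f$.

\subsection{The trace of a matrix exponential}
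Both lower bounds of this paper start from the following observation.

\begin{lemma}\label{lem:sign}
Let $\beta>0$ and $\sigma\in\mathbb R$. If all eigenvalues $\lambda$ of a matrix $M$ satisfy $\sigma-\pi/\beta\le\re\lambda\le\sigma$, then
$$\im\tr e^{j\beta(M-\sigma Id)}\le0.$$
\end{lemma}
\begin{proof}
The left-hand side is the sum over the eigenvalues of $e^{-\beta\im\lambda}\sin(\beta(\re\lambda-\sigma))$, and no term is positive.
\end{proof}

Let $\Delta_k:=\{u\in[0,1]^k:u_1+\cdots+u_k=1\}$, and let $du$ be the uniform \emph{probability} measure on $\Delta_k$. For square matrices $X$ and $Y$,
\begin{equation}\label{eq:dyson}
\tr e^{X+Y}=\tr e^X+\sum_{k\ge1}\frac1{k!}\int_{\Delta_k}\!\tr(Ye^{u_1X}\cdots Ye^{u_kX})\,du.
\end{equation}
This follows by inserting the Dyson series of $e^{X+\theta Y}$ in $\frac{d}{d\theta}\tr e^{X+\theta Y}=\tr(Ye^{X+\theta Y})$ and integrating over $[0,1]$.

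We use two standard properties of Schatten norms \cite[Ch.~2]{Simon}. The first is H\"older's inequality,
\begin{equation}\label{eq:holder}
|\tr(F_1\cdots F_k)|\le\prod_i\|F_i\|_{p_i}\quad\text{if }\sum_i\frac1{p_i}=1.
\end{equation}
The second is the three-lines theorem. Let $F$ be an entire matrix function, bounded on $0\le\re z\le1$, with $\|F(jy)\|\le1$ and $\|F(1+jy)\|_2\le\kappa$ for all real $y$. Then
\begin{equation}\label{eq:three}
\|F(\theta)\|_{2/\theta}\le\kappa^\theta,\qquad0<\theta\le1.
\end{equation}
The last tool is Stahl's theorem. We state it in the form of \cite{Eremenko}, extended to complex $z$ by analyticity.

\begin{theorem}[Stahl \cite{Stahl}]\label{th:stahl}
For Hermitian matrices $H$ and $C$, there is a finite nonnegative measure $\nu$ on $[\lambda_{\min}(C),\lambda_{\max}(C)]$ such that
$$\tr e^{H+zC}=\int e^{zx}\,d\nu(x),\qquad z\in\mathbb C.$$
\end{theorem}

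\section{Problem statement}
A finite harmonic model needs a substitute for multiplication by a periodic function and a substitute for $d/dt$.

\begin{definition}\label{def:scheme}
A \emph{scheme} of order $N\ge1$ is a pair $\Sigma=(\Pi,D)$ such that:
\begin{enumerate}
\item $\Pi:\mathbb B\to\mathbb C^{N\times N}$ is linear, $\Pi(1)=Id_N$, and $\Pi(f)$ is Hermitian positive semidefinite whenever $f\ge0$;
\item $D\in\mathbb C^{N\times N}$ satisfies $\He D\ge0$.
\end{enumerate}
Its \emph{damping} is $\|\He D\|$, and it is \emph{lossless} if $D^*=-D$. The \emph{model} of $A=(a_{pq})\in\mathbb B^{n\times n}$ is the $nN\times nN$ matrix
$$M_\Sigma(A):=\Pi(A)-Id_n\otimes D,\qquad\Pi(A):=(\Pi(a_{pq}))_{p,q}.$$
\end{definition}

The following schemes are lossless.
\begin{itemize}
\item \emph{Galerkin projection.} Take any finite orthonormal family of absolutely continuous $T$-periodic functions $\phi_k$, and set
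$$\Pi(f)_{kl}:=\frac1T\int_0^T\bar\phi_kf\phi_l\,dt,\quad D_{kl}:=\frac1T\int_0^T\bar\phi_k\dot\phi_l\,dt.$$
The family $e^{j\omega kt}$, $|k|\le m$, gives $\mathcal A_m-\mathcal N_m$. Arbitrary sets of harmonics, continuous splines and smooth wavelets are other instances.
\item \emph{Collocation.} Take $\Pi(f):=\diag(f(t_k))$ on a uniform grid, with $D$ the Fourier differentiation matrix or any central difference matrix.
\item \emph{Windowing.} Take $D:=\diag(j\omega k,\ |k|\le m)$ and $\Pi(f):=V\mathcal T_m(f)V+f_0(Id-V^2)$, where $0\le V\le Id$ is diagonal.
\end{itemize}

\begin{proposition}\label{prop:energy}
Every scheme satisfies $\|\Pi(A)\|\le\|A\|_\infty$ and $\alpha(M_\Sigma(A))\le\mu(A)$. Every lossless scheme satisfies
\begin{equation}\label{eq:energy}
-\mu(-A)\,Id\le\He M_\Sigma(A)\le\mu(A)\,Id.
\end{equation}
\end{proposition}
\begin{proof}
For real $f$, positivity applied to $\|f\|_\infty\pm f$ shows that $\Pi(f)$ is Hermitian with norm at most $\|f\|_\infty$. Hence $\Pi$ is continuous and $\Pi(A^*)=\Pi(A)^*$. If $F=\sum_iF_i1_{E_i}$ with matrices $F_i\ge0$, then $\Pi(F)=\sum_iF_i\otimes\Pi(1_{E_i})\ge0$. By uniform approximation, $\Pi(F)\ge0$ for every bounded measurable $F\ge0$. It remains to apply this to $\mu(\pm A)Id\mp\He A$ and to
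$$\begin{pmatrix}\|A\|_\infty Id&A\\A^*&\|A\|_\infty Id\end{pmatrix},$$
and to recall that $\alpha(M)\le\lambda_{\max}(\He M)$.
\end{proof}

Conversely, let $\Pi$ be linear with $\Pi(1)=Id$, and suppose that $(\Pi,D)$ satisfies \eqref{eq:energy} for all scalar $A$. Taking $A=0$, then $A=jf$ with $f$ real, then $A=f\ge0$, shows that the pair is a lossless scheme. So the lossless schemes are exactly the linear rules of this form that keep the energy bounds of the system.

Definition~\ref{def:scheme} uses the same scalar discretization for every state component. Some restriction of this kind is needed, because projection on a single vector-valued eigenfunction of $\mathcal A-\mathcal N$ trivially preserves stability. Rules that are not of the form $\Pi(A)-Id_n\otimes D$, such as a Floquet reduction, are not considered.

Our problem is to compare $\alpha(\mathcal A-\mathcal N)$ with
$$\alpha_*(A):=\inf\{\alpha(M_\Sigma(A)):\ \Sigma\text{ lossless, of any order}\}.$$
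No accuracy is required of $\Sigma$. A lower bound on $\alpha_*(A)$ therefore applies to every member of every convergent sequence of lossless schemes.

\section{A two-state system with no Hurwitz lossless model}
In this section we consider
\begin{equation}\label{eq:planar}
A(t):=\begin{pmatrix}5&-c(t)\\c(t)&8c(t)-3\end{pmatrix},\qquad-\tfrac12\le c(t)\le1,
\end{equation}
where $c\in\mathbb B$ is real. We show that all lossless models are unstable for every such $c$, and then that a square wave $c$ makes the system stable.

\subsection{A trace inequality}
The next lemma bounds all higher terms of \eqref{eq:dyson} by the second one. The quantity $b$ in it is the Duhamel two-point function of statistical mechanics \cite{DLS}.

\begin{lemma}\label{lem:two}
Let $\rho$ be Hermitian positive definite and let $C$ be Hermitian with $\|C\|\le1$. Set
$$g(r):=\tr(C\rho^rC\rho^{1-r}),\qquad b:=\int_0^1g(r)\,dr.$$
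Then $b>0$ unless $C=0$, and for every $k\ge2$,
\begin{equation}\label{eq:two}
\int_{\Delta_k}|\tr(C\rho^{u_1}\cdots C\rho^{u_k})|\,du\le b.
\end{equation}
\end{lemma}
\begin{proof}
For $r\in[0,1]$, let $F_r(z):=\rho^{zr/2}C\rho^{z(1-r)/2}$. Then $g(r)=\|F_r(1)\|_2^2$, which gives the first assertion. Imaginary powers of $\rho$ are unitary, so $\|F_r(jy)\|\le1$ and $\|F_r(1+jy)\|_2^2=g(r)$. By \eqref{eq:three},
$$\|F_r(\theta)\|_{2/\theta}\le g(r)^{\theta/2},\qquad0<\theta\le1.$$
Let $u\in\Delta_k$ have positive entries and put $u_0:=u_k$. For $i=1,\dots,k$, set
$$\theta_i:=u_{i-1}+u_i,\qquad r_i:=u_{i-1}/\theta_i.$$
We have $\theta_i\le1$ because $k\ge2$, and $\sum_i\theta_i/2=1$. Since $F_{r_i}(\theta_i)=\rho^{u_{i-1}/2}C\rho^{u_i/2}$, the trace in \eqref{eq:two} equals $\tr(F_{r_1}(\theta_1)\cdots F_{r_k}(\theta_k))$. By \eqref{eq:holder} and the weighted arithmetic-geometric mean inequality, its modulus is at most
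$$\prod_ig(r_i)^{\theta_i/2}\le\sum_i\frac{\theta_i}2\,g(r_i).$$
Under the measure $du$, fix all coordinates other than $u_{i-1}$ and $u_i$. Then $\theta_i$ is fixed and $r_i$ is uniform on $[0,1]$. Hence $\int\theta_ig(r_i)\,du=b\int\theta_i\,du$, and summing over $i$ gives \eqref{eq:two}.
\end{proof}

\subsection{Spectrum of the lossless models}
\begin{theorem}\label{th:planar}
Let $A$ be given by \eqref{eq:planar}. Every lossless scheme $\Sigma$, of any order, satisfies
$$\alpha(M_\Sigma(A))>1.$$
\end{theorem}
\begin{proof}
Set $C:=\Pi(c)$, so that $-\frac12Id\le C\le Id$, and $M:=M_\Sigma(A)$. Let $H:=-j\frac\pi8D$, which is Hermitian, and $\rho:=e^H$. Then
$$j\tfrac\pi8(M-Id)=X+jR\otimes C,$$
where
\begin{align*}
X&:=\diag(j\tfrac\pi2,-j\tfrac\pi2)\otimes Id_N+Id_2\otimes H,\\
R&:=\begin{pmatrix}0&-\pi/8\\\pi/8&\pi\end{pmatrix}.
\end{align*}
Let $R_0:=\diag(0,\pi)$ be the diagonal part of $R$, and define
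$$\Theta:=\tr e^{X+jR\otimes C},\qquad\Theta_0:=\tr e^{X+jR_0\otimes C}.$$
With $b$ as in Lemma~\ref{lem:two}, we bound $\im\Theta_0$ from below and $|\Theta-\Theta_0|$ from above by multiples of $b$.

The matrix $X+jR_0\otimes C$ is block diagonal, and
$$\Theta_0=j\tr e^H-j\tr e^{H+j\pi C}.$$
Let $\nu$ be the measure of Theorem~\ref{th:stahl}. It is supported in $[-1,1]$, and comparing the coefficients of $z^2$ with \eqref{eq:dyson} gives $\int x^2d\nu=b$. On $[-1,1]$ we have $1-\cos\pi x=2\sin^2(\pi x/2)\ge2x^2$. Therefore
\begin{equation}\label{eq:main}
\im\Theta_0=\int(1-\cos\pi x)\,d\nu(x)\ge2b.
\end{equation}

Now let $E(s):=\diag(e^{j\pi s/2},e^{-j\pi s/2})$, so that $e^{sX}=E(s)\otimes\rho^s$. By \eqref{eq:dyson},
$$\Theta-\Theta_0=\sum_{k\ge1}\frac{j^k}{k!}\int_{\Delta_k}d_k(u)\,\tr(C\rho^{u_1}\cdots C\rho^{u_k})\,du,$$
where
\begin{align*}
d_k(u):={}&\tr(RE(u_1)\cdots RE(u_k))\\
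&-\tr(R_0E(u_1)\cdots R_0E(u_k)).
\end{align*}
Expand the first trace as a sum over the closed sequences of $k$ indices in $\{1,2\}$. The two constant sequences give the second trace. The diagonal entries of $E(s)$ have modulus $1$, so the remaining sequences give
$$|d_k(u)|\le\tr\hat R^k-\pi^k,\qquad\hat R:=\begin{pmatrix}0&\pi/8\\\pi/8&\pi\end{pmatrix}.$$
In particular $d_1=0$, and Lemma~\ref{lem:two} yields
$$|\Theta-\Theta_0|\le b\sum_{k\ge2}\frac{\tr\hat R^k-\pi^k}{k!}=b\,(\tr e^{\hat R}-e^\pi-1).$$
The eigenvalues of $\hat R$ are $\pi+\delta$ and $-\delta$, where $\delta:=\frac\pi8(\sqrt{17}-4)$ satisfies $0<\delta<\pi/64<0.05$. Hence
$$\tr e^{\hat R}-e^\pi-1\le e^\pi(e^{0.05}-1)<1.2.$$
Together with \eqref{eq:main}, this proves
\begin{equation}\label{eq:pos}
\im\tr e^{j\frac\pi8(M-Id)}\ge0.8\,b.
\end{equation}

Suppose that $\alpha(M)\le1$. Since
$$\He M=\diag(5Id,\,8C-3Id)\ge-7Id,$$
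all eigenvalues of $M$ have real part in $[-7,1]$. Lemma~\ref{lem:sign}, with $\sigma=1$ and $\beta=\pi/8$, shows that the left-hand side of \eqref{eq:pos} is not positive. Thus $b=0$, and so $C=0$. But then $M$ is block diagonal, and the eigenvalues of its block $5Id-D$ have real part $5$. This is a contradiction.
\end{proof}

\subsection{Stability of the periodic system}
When $c=1$, the matrix \eqref{eq:planar} is a multiple of the identity plus a rotation generator. We use this rotation once per period to exchange the growing and decaying directions of the mode $c=-\frac12$, following the idea of \cite{Mil}.

\begin{theorem}\label{th:stable}
For every $T\ge10$ there is $\tau\in(\pi/2,5/3)$ such that the system \eqref{eq:planar}, with $c=1$ on $[0,\tau)$ and $c=-\frac12$ on $[\tau,T)$, satisfies
\begin{equation}\label{eq:rate}
\alpha(\mathcal A-\mathcal N)<-1+10/T\le0.
\end{equation}
There is also a trigonometric polynomial $c$ with values in $[-\frac12,1]$ for which \eqref{eq:rate} holds. In both cases the system is exponentially stable and none of its lossless models is Hurwitz.
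\end{theorem}
\begin{proof}
The two values of $A(t)$ are $5Id+J$ and $-Id+S$, where
$$J:=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad S:=\begin{pmatrix}6&1/2\\-1/2&-6\end{pmatrix}.$$
Thus $\Phi(T,0)=e^{6\tau-T}U$ with $U:=e^{(T-\tau)S}e^{\tau J}$ and $\det U=1$. We have $S^2=q^2Id$ with $q:=\sqrt{143}/2$, and $\tr(SJ)=1$. Therefore
$$\frac{\tr U}{\cosh(q(T-\tau))}=2\cos\tau+\frac{\tanh(q(T-\tau))}{q}\sin\tau.$$
The right-hand side is positive at $\tau=\pi/2$. It is negative at $\tau=5/3$, since $2\cos(5/3)<-0.19$ and $1/q<0.17$. So $\tr U=0$ for some $\tau$ in between. The eigenvalues of $U$ are then $\pm j$, and $\alpha(\mathcal A-\mathcal N)=6\tau/T-1$. This proves \eqref{eq:rate}.

The Fej\'er means of this square wave take values in $[-\frac12,1]$ and converge to it in $L^1$. By Gronwall's inequality their monodromy matrices converge, so the strict inequality \eqref{eq:rate} holds for a mean of large order. The last assertion is Theorem~\ref{th:planar}.
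\end{proof}

\begin{remark}
The dimension is minimal. For $n=1$, the section $m=0$ is the mean value $A_0$, and $\re A_0=\alpha(\mathcal A-\mathcal N)$. The stability in Theorem~\ref{th:stable} is very sensitive to the switching time $\tau$. The three-state example of the next section needs no such tuning.
\end{remark}

\section{Worst-case abscissa of the finite models}
We now show that the upper bound $\mu(A)$ of Proposition~\ref{prop:energy} can be approached by all lossless models at once. Damping is allowed from here on.

\subsection{A lower bound on the spectral abscissa}
\begin{lemma}\label{lem:gibbs}
Let $M=K+W$ with $K^*=-K$ and $\|W\|\le w$. Let $\beta>0$ satisfy $\beta w\le1/2$, and set $\rho:=e^{j\beta K}/\tr e^{j\beta K}$. Then
$$\alpha(M)\ge\re\tr(\rho W)-3\beta w^2.$$
\end{lemma}
\begin{proof}
Let $\sigma:=\alpha(M)$. The real parts of the eigenvalues of $M$ lie in $[-w,w]$, and hence in $[\sigma-\pi/\beta,\sigma]$. Put $X:=j\beta K$, which is Hermitian, and $Y:=j\beta(W-\sigma Id)$. Then $\|Y\|\le2\beta w\le1$. Since $\rho>0$ and $\tr\rho=1$, inequality \eqref{eq:holder} gives $|\tr(Y\rho^{u_1}\cdots Y\rho^{u_k})|\le\|Y\|^k$ on $\Delta_k$. By \eqref{eq:dyson},
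$$\left|\frac{\tr e^{X+Y}}{\tr e^X}-1-\tr(\rho Y)\right|\le(e-2)\|Y\|^2\le3\beta^2w^2.$$
By Lemma~\ref{lem:sign}, the imaginary part of the quotient is not positive. Hence
$$\beta(\re\tr(\rho W)-\sigma)=\im\tr(\rho Y)\le3\beta^2w^2.$$
Dividing by $\beta$ ends the proof.
\end{proof}

The error in Lemma~\ref{lem:gibbs} depends neither on $K$ nor on the size of $M$. We apply it to systems that are time invariant in a rotating frame.

\begin{theorem}\label{th:rot}
Let $B,J\in\mathbb C^{n\times n}$ with $J^*=-J$ and $e^{2\pi J}=Id$. Assume that the largest eigenvalue of $jJ$ is simple, with unit eigenvector $v$. Define
\begin{equation}\label{eq:rot}
A(t):=\omega J+e^{\omega tJ}Be^{-\omega tJ}.
\end{equation}
Then $\alpha(\mathcal A-\mathcal N)=\alpha(B)$ and $\mu(\pm A)=\mu(\pm B)$. Moreover, let $\gamma\ge0$ and $w>0$ satisfy $\|B\|+\gamma\le w<\omega$. Then every scheme with damping at most $\gamma$ satisfies
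\begin{equation}\label{eq:rotbound}
\alpha(M_\Sigma(A))\ge\re(v^*Bv)-\gamma-\frac{w^2}{\omega}\Big(2n+3\ln\frac\omega w\Big).
\end{equation}
\end{theorem}
\begin{proof}
We have $\Phi(t,0)=e^{\omega tJ}e^{tB}$, so $\Phi(T,0)=e^{TB}$. Also, $\He A(t)$ is unitarily similar to $\He B$. This gives the first assertions.

Write $D=D_0+\Gamma$ with $\Gamma:=\He D$, and let $F(t):=e^{\omega tJ}Be^{-\omega tJ}$. Then $M_\Sigma(A)=K+W$ with
\begin{align*}
K&:=\omega J\otimes Id_N-Id_n\otimes D_0,\\
W&:=\Pi(F)-Id_n\otimes\Gamma.
\end{align*}
Here $K$ is skew-Hermitian, and $\|W\|\le w$ by Proposition~\ref{prop:energy}. Take $\beta:=\omega^{-1}\ln(\omega/w)$, so that $0<\beta w\le1/e$. The matrix $\rho$ of Lemma~\ref{lem:gibbs} factors as $\rho_1\otimes\rho_2$, where $\rho_1$ and $\rho_2$ are $e^{j\beta\omega J}$ and $e^{-j\beta D_0}$ normalized to unit trace.

Since $\rho_1$ commutes with $J$, the scalar function $f(t):=\tr(\rho_1F(t))$ is the constant $\tr(\rho_1B)$. By linearity of $\Pi$ and $\Pi(1)=Id$,
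$$\tr(\rho\,\Pi(F))=\tr(\rho_2\,\Pi(f))=\tr(\rho_1B).$$
As $\tr(\rho_2\Gamma)\le\gamma$, Lemma~\ref{lem:gibbs} gives
$$\alpha(M_\Sigma(A))\ge\re\tr(\rho_1B)-\gamma-3\beta w^2.$$
The eigenvalues of $jJ$ are integers and the largest is simple. The eigenvalues of $\rho_1$ on $v^\perp$ therefore have sum at most $(n-1)e^{-\beta\omega}=(n-1)w/\omega$. Hence $|\tr(\rho_1B)-v^*Bv|\le2nw^2/\omega$, and \eqref{eq:rotbound} follows.
\end{proof}

\subsection{Extremal systems}
\begin{corollary}\label{cor:three}
For $\mu_0\in\mathbb R$ and $h>0$, let $A(t)$ be the real matrix
\begin{equation}\label{eq:three-state}
\begin{pmatrix}\mu_0&-(\omega+h)&2h\cos\omega t\\\omega+h&\mu_0&2h\sin\omega t\\-2h\cos\omega t&-2h\sin\omega t&\mu_0-3h\end{pmatrix}.
\end{equation}
Then $\mu(A)=\mu_0$ and $\alpha(\mathcal A-\mathcal N)=\mu_0-h$. Given $\gamma\ge0$ and $\epsilon>0$, there is $\omega_0$ such that, for $\omega\ge\omega_0$, every scheme with damping at most $\gamma$ satisfies
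$$\alpha(M_\Sigma(A))\ge\mu_0-\gamma-\epsilon.$$
In particular, $\alpha_*(A)\to\mu_0$ as $\omega\to\infty$.
\end{corollary}
\begin{proof}
The matrix \eqref{eq:three-state} is \eqref{eq:rot} with $B:=\mu_0Id+hB_0$ and
$$J:=\begin{pmatrix}0&-1&0\\1&0&0\\0&0&0\end{pmatrix},\quad B_0:=\begin{pmatrix}0&-1&2\\1&0&0\\-2&0&-3\end{pmatrix}.$$
The characteristic polynomial of $B_0$ is $(z+1)(z^2+2z+3)$, and all its roots have real part $-1$. Also $\He B_0=\diag(0,0,-3)$. The eigenvalues of $jJ$ are $1,0,-1$, and the third entry of $v$ is zero. Thus $\re(v^*Bv)=\mu_0$, and Theorem~\ref{th:rot} applies.
\end{proof}

The true spectrum and the spectra of all lossless models lie in a vertical strip of width $\ell(A):=\mu(A)+\mu(-A)$. The next result gives the exact fraction of this width that can be lost.

\begin{corollary}\label{cor:gap}
Every $A\in\mathbb B^{n\times n}$ satisfies
\begin{equation}\label{eq:gap}
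\alpha_*(A)-\alpha(\mathcal A-\mathcal N)\le\Big(1-\frac1n\Big)\ell(A).
\end{equation}
For each $n\ge2$, the constant is optimal among complex systems of arbitrary period, even when $A_k=0$ for $|k|>1$.
\end{corollary}
\begin{proof}
The section $m=0$ gives the model $A_0$. The real parts of its $n$ eigenvalues lie in an interval of length $\ell(A)$, so the largest exceeds their mean by at most $(1-1/n)\ell(A)$. By Liouville's formula, this mean is
$$\frac{\re\tr A_0}n=\frac{\ln|\det\Phi(T,0)|}{nT}\le\alpha(\mathcal A-\mathcal N).$$
This proves \eqref{eq:gap}.

For optimality, let $B$ be upper triangular, with entries $1/n$ on the diagonal and $2/n$ above it. Then $\alpha(B)=1/n$ and $\He B=vv^*$, where $v:=(1,\dots,1)'/\sqrt n$. Take $J:=-jvv^*$ in \eqref{eq:rot}. Only the harmonics $0$ and $\pm1$ occur, and $\ell(A)=1$. By Theorem~\ref{th:rot} and Proposition~\ref{prop:energy}, $\alpha_*(A)\to1$ as $\omega\to\infty$.
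\end{proof}

\begin{remark}
A complex system, written in real coordinates, is similar to $\diag(A,\bar A)$ through a constant unitary matrix. So for real systems of even dimension $n\ge4$, the best constant in \eqref{eq:gap} is at least $1-2/n$. For real two-state systems it is at least $1/6$, as Theorems~\ref{th:planar} and \ref{th:stable} show with $\ell(A)=12$ and $T\to\infty$. We do not determine the exact real constants.
\end{remark}

\subsection{Example}
Take $\mu_0:=1$, $h:=2$ and $\omega:=10^4$ in \eqref{eq:three-state}. All Floquet exponents have real part $-1$. As $\|B\|\le\|B\|_2=\sqrt{67}<9$, we may use $w:=10$ when $\gamma\le1$. Then \eqref{eq:rotbound} gives
$$\alpha(M_\Sigma(A))>0.73-\gamma$$
for every scheme with damping $\gamma\le1$.

For the ordinary section, the cause can be seen directly. The variable $z:=x_1+jx_2$ satisfies
$$\dot z=(\mu_0+j(\omega+h))z+2he^{j\omega t}x_3.$$
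Its phasor of index $-m$ is driven only by the phasor of index $-m-1$ of $x_3$, which the section discards. Hence $\alpha(\mathcal A_m-\mathcal N_m)=\mu_0$ for every $m\ge0$. In a general scheme, the weight $\rho$ of Lemma~\ref{lem:gibbs} takes the place of this extreme phasor.

\section{Recovering stability by damping}
Corollary~\ref{cor:three} shows that some damping is necessary. To prove that the amount it gives is exact, we use the scheme
\begin{equation}\label{eq:visc}
\Pi:=\mathcal T_m,\quad D:=\diag\Big(j\omega k+\gamma\frac{k^2}{m^2},\ |k|\le m\Big),
\end{equation}
with $m\ge1$. Its damping is $\gamma$, and it tends to $\mathcal N$ on each fixed harmonic. Damping of this type is well known as spectral viscosity \cite{Tadmor} and is related to dissipative barrier methods \cite{CM}. The proof below uses the usual shift argument for finite sections \cite{Lindner}.

\begin{proposition}\label{prop:visc}
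Let $A\in\mathbb B^{n\times n}$, $\gamma\ge0$ and $a:=\alpha(\mathcal A-\mathcal N)$. The models $M_m$ of $A$ given by \eqref{eq:visc} satisfy
\begin{align*}
\liminf_{m\to\infty}\alpha(M_m)&\ge a,\\
\limsup_{m\to\infty}\alpha(M_m)&\le\max\{a,\ \mu(A)-\gamma\}.
\end{align*}
\end{proposition}
\begin{proof}
Fix a real $z>\|\mathcal A\|$. Let $\mathcal S_m$ be the diagonal operator with entries $(z+j\omega k+\gamma k^2/m^2)^{-1}$ for $|k|\le m$, and zero otherwise. These entries converge for each $k$ and are bounded in modulus by $|z+j\omega k|^{-1}$. Hence $\mathcal S_m$ converges in norm to the compact operator $(zId+\mathcal N)^{-1}$. The resolvent $(zId-M_m)^{-1}$, extended by zero, equals $\sum_{i\ge0}(\mathcal S_m\mathcal A)^i\mathcal S_m$. It therefore converges in norm to the compact operator $(zId-\mathcal A+\mathcal N)^{-1}$. Each nonzero eigenvalue of the limit is isolated, so it is a limit of eigenvalues of the approximants \cite[Sec.~IV.3]{Kato}. This gives the first inequality.

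For the second, let $\lambda_m$ be a rightmost eigenvalue of $M_m$, with unit eigenvector $X^m$ extended by zero. Pass to a subsequence along which $\re\lambda_m$ tends to its upper limit. Write $\lambda_m=\zeta_m-j\omega k_m$ with $k_m\in\mathbb Z$ and $|\im\zeta_m|\le\omega/2$. The sequence $\zeta_m$ is bounded, because $|\re\lambda_m|\le\|\mathcal A\|+\gamma$. The shifted vector $Y^m_k:=X^m_{k+k_m}$ vanishes for $|k+k_m|>m$, and for the other $k$ it satisfies
\begin{equation}\label{eq:shift}
j\omega kY^m_k=(\mathcal AY^m)_k-\Big(\zeta_m+\gamma\frac{(k+k_m)^2}{m^2}\Big)Y^m_k.
\end{equation}
Thus $\sum_kk^2|Y^m_k|^2\le L^2$ for a constant $L$. It follows that the sequence $Y^m$ is relatively compact in $\ell^2$ and that $|k_m|\le m+L$. Along a further subsequence, $Y^m\to Y$ with $\|Y\|=1$, $\zeta_m\to\zeta$ and $k_m/m\to\xi\in[-1,1]$.

If $|\xi|<1$, then \eqref{eq:shift} holds for each fixed $k$ and all large $m$. In the limit, $(\mathcal A-\mathcal N)Y=(\zeta+\gamma\xi^2)Y$, so $\re\zeta\le a$. If $|\xi|=1$, we take the scalar product of \eqref{eq:shift} with $Y^m$ and obtain
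$$\re\zeta_m\le\mu(A)-\gamma\sum_k\frac{(k+k_m)^2}{m^2}|Y^m_k|^2.$$
Fatou's lemma then gives $\re\zeta\le\mu(A)-\gamma$.
\end{proof}

\begin{corollary}\label{cor:threshold}
Let $\mu_0>0$ and $\gamma\ge0$.
\begin{enumerate}
\item If $\gamma>\mu_0$, a system $A\in\mathbb B^{n\times n}$ with $\mu(A)\le\mu_0$ is exponentially stable if and only if its models \eqref{eq:visc} satisfy $\limsup_m\alpha(M_m)<0$.
\item If $\gamma<\mu_0$, there is an exponentially stable real three-state system with $\mu(A)=\mu_0$ for which no scheme with damping at most $\gamma$ gives a Hurwitz model.
\end{enumerate}
\end{corollary}
\begin{proof}
The first part follows from Proposition~\ref{prop:visc}. For the second, apply Corollary~\ref{cor:three} with $h>\mu_0$ and $\epsilon<\mu_0-\gamma$.
\end{proof}

\begin{remark}
The threshold for recovering the decay rate is also exact. By Proposition~\ref{prop:visc}, $\alpha(M_m)\to a$ when $\gamma\ge\mu(A)-a$. For \eqref{eq:three-state} we have $\mu(A)-a=h$. If $\gamma<h$ and $\omega$ is large, the abscissas of all models with damping at most $\gamma$ stay above $a$ by a fixed amount.
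\end{remark}

\section{Lyapunov and Riccati equations of the finite models}
We return to the equations that motivated \cite{RD}. Let $A$ be one of the systems of Theorem~\ref{th:stable}. Consider $\dot x=A(t)x+u$ with running cost $|x|^2+r|u|^2$, where $r>0$. The periodic equations
\begin{align*}
\dot P_L+A'P_L+P_LA+Id&=0,\\
\dot P_r+A'P_r+P_rA-r^{-1}P_r^2+Id&=0
\end{align*}
have $T$-periodic positive definite solutions. Their Toeplitz operators solve the harmonic Lyapunov and Riccati equations \cite{Blin}.

\begin{corollary}\label{cor:ric}
We have $\|P_r\|_\infty\le\|P_L\|_\infty$ for every $r>0$. In contrast, let $M$ be any lossless model of $A$.
\begin{enumerate}
\item For $Q>0$, the equation $M^*P+PM+Q=0$ has no solution $P\ge0$.
\item Every solution $P\ge0$ of $M^*P+PM-r^{-1}P^2+Id=0$ satisfies $\|P\|>2r$.
\end{enumerate}
\end{corollary}
\begin{proof}
The difference $P_L-P_r$ solves the periodic Lyapunov equation with source $r^{-1}P_r^2\ge0$. The system is exponentially stable, so $P_r\le P_L$.

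By Theorem~\ref{th:planar}, $Mv=\lambda v$ for a unit vector $v$ and some $\lambda$ with $\re\lambda>1$. Let $p:=v^*Pv\ge0$. The Lyapunov equation would give $2p\re\lambda+v^*Qv=0$, which is impossible. The Riccati equation gives
$$2p\re\lambda+1=r^{-1}v^*P^2v\le r^{-1}\|P\|\,p.$$
Hence $p>0$ and $\|P\|>2r$.
\end{proof}

As $r\to\infty$, the true optimal gain $r^{-1}P_r$ tends to zero, whereas the optimal gain of every lossless model has norm greater than $2$. This concerns the whole matrix, and we make no claim about its central entries. The methods of \cite{RD,VRD} truncate the equations in their Toeplitz form and do not need a Hurwitz finite model. Corollary~\ref{cor:ric} shows that the obstacle they avoid cannot be removed by changing the lossless scheme.

\section{Conclusion}
In this paper, the instability of truncated harmonic matrices observed in \cite{RD} has been shown to be unavoidable within the class of lossless schemes. One stable real system with two states has only unstable lossless models, in every basis and at every order. With three states and a fast harmonic, the abscissa of all these models approaches the logarithmic norm, whatever the true decay rate. The same norm is the worst-case threshold for the damping that restores stability. The optimal constant in \eqref{eq:gap} for real systems remains open, as does the case of schemes that use different bases for different state components.

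\end{document}
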